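\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\def\R{{\mathbb{R}}}
\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newenvironment{Proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Identifying dependent competing risks through selection into treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies competing risks models in which every latent duration is an unknown function of a treatment and of its own residual. The dependence between the residuals is unrestricted and the treatment may affect all the risks. Under random assignment, the effects of the treatment on the latent durations are not identified. We show that selection into treatment removes this obstacle. When a continuous treatment is linked to an instrument by a triangular equation, the effects solve a linear system with observed coefficients. They are point identified under a rank condition on the distribution of the data, which is essentially necessary. With two risks, the condition states that the instrument predicts the cause of failure, given the treatment and the failure time. If the dependence is analytic, as in multiplicative frailty models, and the risks react differently to the treatment, then the marginal distributions and the copula are identified as well, without any large support condition. For a binary treatment with an effect of size $\epsilon$, the identified set has a diameter of exact order $\epsilon^2$, against $\epsilon$ under random assignment.
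\end{abstract}

\section{Introduction}

In a study with several causes of failure, a subject reveals only the shortest of several latent durations. Since \citet{cox} and \citet{tsiatis} it is known that such data determine neither the marginal distributions of these durations nor their dependence. Randomizing a treatment does not solve the problem. If a drug changes the incidence of cancer deaths, part of the change may come from its action on cancer and part from its action on cardiovascular disease, and the trial does not separate the two.

\citet{BFV} consider the case where the treatment is, in addition, endogenous. They start from latent durations, merge the residuals into a single scalar, and assume that this scalar does not vary with the treatment. An instrument then identifies the counterfactual cumulative incidence functions up to some quantile. They leave open the identification of the latent risks themselves, for which they suggest assuming conditional independence or adapting models of dependent censoring. They also ask for a theory with continuous treatments.

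This paper shows that, with a continuous treatment, the latent risks can be identified with neither independence nor a parametric model, and that endogeneity is what makes this possible. We keep one residual per risk and suppose that the treatment is determined by a triangular equation. Subjects who receive the same treatment at different values of the instrument then have different unobserved characteristics, and so fail from different mixtures of causes. In each of these groups, the effect of the treatment on the observed duration is an average of its effects on the latent durations, weighted by the observed shares of the causes. Comparing the groups separates the effects.

We obtain four results. First, the effect of the treatment on every latent duration is point identified under a rank condition (Theorem \ref{th.main}). Smoothness is required only of the distribution of the data. Uniqueness holds among all continuous structural functions and all copulas, including singular ones. Second, identification fails when the rank condition fails on an open set, and in particular under random assignment (Theorem \ref{th.converse}). Third, the joint distribution of the latent durations is identified near the diagonal, and over the whole follow-up period when the dependence is analytic (Theorem \ref{th.joint}). Fourth, with a binary treatment and a categorical instrument, an explicit formula gives the effects up to an error that is quadratic in their size, and this order cannot be improved (Theorem \ref{th.binary}). The price is the triangular equation, which \citet{BFV} do not need.

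With exogenous regressors, there is a large literature on identification. \citet{HH} and \citet{AvdB} impose proportionality between time and covariate effects and need regressors that move the risks separately. \citet{Lee} and \citet{LL} study transformation and accelerated failure time models. Results with unrestricted margins take the copula to be known \citep{ZK}, or combine an Archimedean copula with exclusion restrictions \citep{HLW,Tedesco}. With unrestricted margins and an unknown copula, \citet{BS} bound the same treatment effects as ours, \citet{LW} identify their signs in some regions, and \citet{SLW} identify the ratio of the effects of two covariates excluded from the competing risk. See also the bounds of \citet{HL}. Recent work on latent durations with an endogenous treatment uses parametric models \citep{CBV,WRCV} or a parametric copula with a semiparametric margin \citep{CBV2}. To our knowledge, no earlier result point identifies the effects when the structural functions and the copula are both nonparametric and the treatment enters every risk.

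Several ingredients come from earlier work. The control variable is that of \citet{Chesher} and \citet{IN}. Our system is an envelope identity, and identities of this kind are used in additive models by \citet{LL}, \citet{DM} and \citet{Bohm}. The last of these also compares groups of individuals. Analytic continuation is used by \citet{AvdB} for mixed proportional hazards. The new elements are the identification of nonseparable effects from the variation created by selection, the stability estimate of Appendix A, on which the positive results rest, and the construction of Appendix C, which shows that they are sharp.

Section \ref{sec.model} introduces the model and Section \ref{sec.id} contains the identification results. An estimator is described in Section \ref{sec.est}, and Section \ref{sec.ex} treats frailty models. Section \ref{sec.conc} concludes. The proofs are in the appendices.

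\section{The model}\label{sec.model}

\subsection{Structural model}

There are $J\ge2$ risks. The treatment $Z$ takes its values in an open convex set $\mathcal Z\subset\R^d$, the leading case being $d=1$. Under treatment $z$, the latent durations are
\begin{equation}\label{model}
T_j(z)=\psi_j(z,U_j),\qquad j=1,\dots,J.
\end{equation}
The failure time is $T(z)=\min_jT_j(z)$, and the cause $E(z)$ is the smallest index that attains the minimum. We write $T=T(Z)$, $E=E(Z)$ and $U=(U_1,\dots,U_J)$. The instrument is denoted by $W$. Our assumptions on the model are the following.
\begin{itemize}
\item[\textbf{(M)}]
\begin{itemize}
\item[(i)] $\psi_j$ is continuous on $\mathcal Z\times\R_+$ and $\psi_j(z,\cdot)$ is an increasing bijection of $\R_+$;
\item[(ii)] each $U_j$ is unit exponential;
\item[(iii)] $Z_i=g_i(W,V_i)$ for $i=1,\dots,d$, where $g_i(w,\cdot)$ is strictly increasing, $V_i$ is uniform on $(0,1)$, and $(U,V)$ is independent of $W$.
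\end{itemize}
\end{itemize}
Part (ii) is a normalization. The joint distribution of $(U,V)$ is otherwise free, so that the risks may be dependent and the treatment endogenous.

Equation \eqref{model} is the rank invariance condition of \citet{CH}, imposed risk by risk. It allows the treatment to move a subject who would fail early from cause $1$ to another cause, while a subject who would fail later from cause $1$ keeps that cause. The scalar model of \citet{BFV} rules this out. Since only the distribution of the residuals given $V$ matters for the data, one could also let them vary with $z$ as long as this conditional distribution does not.

\subsection{Quantities of interest}

Let $\gamma_j(\cdot,z)$ be the inverse of $\psi_j(z,\cdot)$. It is the cumulative hazard of $T_j(z)$ and is continuous in $(t,z)$. We write $\gamma(t,z)=(\gamma_j(t,z))_{j=1}^J$. The effect of the treatment on risk $j$ is described by
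$$h_j(t,z,z')=\psi_j(z',\gamma_j(t,z)).$$
Indeed $T_j(z')=h_j(T_j(z),z,z')$. A subject who would fail from cause $j$ at time $t$ under $z$ has this event postponed by $h_j(t,z,z')-t$ under $z'$. The same map sends each quantile of $T_j(z)$ to the corresponding quantile of $T_j(z')$. When it exists, the marginal effect is
$$\beta_j(t,z)=\nabla_{z'}h_j(t,z,z')\big|_{z'=z}\in\R^d.$$
For instance, $\beta_j(t,z)=t\theta_j$ in the accelerated failure time model with coefficient $\theta_j$.

We are also interested in the joint distribution of the risks. Let $\mu_v$ be the distribution of $U$ given $V=v$, and set
\begin{align*}
H(u|v)&=\mu_v(U_j>u_j\text{ for all }j),\\
Q_z(x|v)&=\mu_v(T_j(z)>x_j\text{ for all }j).
\end{align*}
Together, $\psi=(\psi_j)_{j=1}^J$ and $H$ determine the marginal distributions, the copula, the counterfactual cumulative incidence functions and the consequences of eliminating a cause.

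\section{Identification}\label{sec.id}

\subsection{System of equations}

By (M)(iii), $V_i$ is the conditional distribution function of $Z_i$ given $W$, evaluated at $(Z_i,W)$. It can therefore be treated as observed. Moreover, $U$ is independent of $(Z,W)$ given $V$. Define
$$F_j(t|z,v)=\P(T\le t,E=j|Z=z,V=v),\qquad f_j=\partial_tF_j,\qquad S=1-\sum_{j=1}^JF_j.$$
Suppose for a moment that $\psi$ and $H$ are smooth. Then $S(t|z,v)=H(\gamma(t,z)|v)$ and, as in \citet{tsiatis},
\begin{equation}\label{tsi}
f_j(t|z,v)=-\partial_jH(\gamma(t,z)|v)\,\partial_t\gamma_j(t,z).
\end{equation}
Since $\nabla_z\gamma_j=-\beta_j\,\partial_t\gamma_j$, differentiating $S$ in $z$ yields
\begin{equation}\label{sys}
\sum_{j=1}^Jf_j(t|z,v)\,\beta_j(t,z)=\nabla_zS(t|z,v).
\end{equation}
The function $H$ has disappeared. For fixed $(t,z)$, there are $J$ unknowns and one equation for each value of $v$.

This calculation says nothing about nonsmooth models that might fit the same data. Our theorems do not exclude such models in advance. We only assume that the observed distribution is regular.
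\begin{itemize}
\item[\textbf{(S)}] $(Z,V)$ has a density that is positive on an open set $\mathcal O$ and zero elsewhere. The functions $F_j$ and their derivatives in $(t,z)$ up to order two are continuous on $(0,c)\times\mathcal O$.
\end{itemize}
Here $c\in(0,\infty]$ is the length of follow-up. Let $\mathcal V_z=\{v:(z,v)\in\mathcal O\}$. Assumption (S) calls for a continuous instrument, but the sets $\mathcal V_z$ may be arbitrarily small.

\subsection{The role of censoring}

The data are $(Y,\delta E,Z,W)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$ and $C$ is a censoring time.
\begin{itemize}
\item[\textbf{(C)}] Conditionally on $(Z,W)$, the time $C$ is independent of $(T,E)$ and exceeds every $t<c$ with positive probability.
\end{itemize}
Under (C), the cause-specific hazards given $(Z,W)$ are identified on $[0,c)$, and so are the functions $F_j$. Dropout that is suspected to be informative can be counted as one of the $J$ risks, in which case (C) concerns administrative censoring only.

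We call \emph{structure} any specification of $\psi$, $g$ and the distribution of $(U,V,W,C)$ that satisfies (M) and (C). A quantity is identified if it has the same value in all the structures that generate the distribution of the data.

\subsection{The role of the selection effect}

The system \eqref{sys} has at most one solution when $(t,z)$ belongs to
$$\mathcal R=\big\{(t,z)\in(0,c)\times\mathcal Z:\ f_1(t|z,\cdot),\dots,f_J(t|z,\cdot)\text{ are linearly independent on }\mathcal V_z\big\}.$$
Equivalently, there are $v_1,\dots,v_J\in\mathcal V_z$ such that the matrix
\begin{equation}\label{G}
G(t,z)=\big(f_j(t|z,v_k)\big)_{k,j=1}^J
\end{equation}
is invertible. The set $\mathcal R$ is open and identified. When $J=2$ and the density of $T$ is positive, $(t,z)\in\mathcal R$ if and only if $\P(E=1|T=t,Z=z,V=v)$ is not constant in $v$. For fixed $z$, it is the instrument that moves $v$. The condition thus says that the instrument predicts the cause of failure, given the treatment and the failure time.

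If the treatment is exogenous, in the sense that $U$ is independent of $V$, then the $f_j$ do not depend on $v$ and $\mathcal R$ is empty. Selection helps because it reveals a variable that shifts the distribution of $U$ and does not enter $\psi$. An observed covariate with these two properties would serve equally well, but for a covariate the second one is an additional exclusion restriction.

\subsection{Point identification of the treatment effects}

We can now state the main result.

\begin{Theorem}\label{th.main}
Let Assumptions (M), (C) and (S) hold.
\begin{itemize}
\item[(i)] At every $(t,z)\in\mathcal R$, the marginal effects $\beta_1(t,z),\dots,\beta_J(t,z)$ exist and form the unique solution of the equations \eqref{sys}, $v\in\mathcal V_z$. They are therefore identified, and they are continuously differentiable on $\mathcal R$.
\item[(ii)] Let $z_s=z+s(z'-z)$. If the differential equation
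\begin{equation}\label{ode}
\dot x(s)=\beta_j(x(s),z_s)^\top(z'-z),\qquad x(0)=t,
\end{equation}
has a solution such that $(x(s),z_s)\in\mathcal R$ for all $s\in[0,1]$, then $h_j(t,z,z')$ is identified and equal to $x(1)$.
\end{itemize}
\end{Theorem}

The proof is in Appendix B. When $\mathcal R=(0,c)\times\mathcal Z$, part (ii) identifies the effect of any change of treatment along which the latent duration stays within follow-up. Note also that \eqref{sys} consists of a continuum of equations, so that the model can be refuted by the data.

To show that the rank condition cannot be dispensed with, we consider smooth structures in which the effects on the different risks are ordered.
\begin{itemize}
\item[\textbf{(O)}] $\mathcal Z$ is a bounded interval with closure $\bar{\mathcal Z}=[\underline z,\bar z]$. The $\psi_j$ satisfy (M)(i) on $\bar{\mathcal Z}$ and are twice continuously differentiable on $\bar{\mathcal Z}\times(0,\infty)$, with $\partial_u\psi_j>0$ and $\beta_1>\dots>\beta_J$. Each $\mu_v$ has a density. The function $H$ and its derivatives in $u$ up to order two are continuous on $(0,\infty)^J\times[0,1]$, with $\partial_jH<0$ and $\partial_i\partial_jH>0$ for $i\ne j$.
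\end{itemize}

\begin{Theorem}\label{th.converse}
Let the data be generated under Assumptions (M), (C), (S) and (O). If $\mathcal R$ is not dense in $(0,c)\times\mathcal Z$, then $(\beta_1,\dots,\beta_J)$ is not identified on $(0,c)\times\mathcal Z$. If the treatment is exogenous, then $\beta_j(t,z)$ is not identified for any $j$, $t>0$ and $z$, even when exogeneity is known.
\end{Theorem}

The proof is in Appendix C.

\subsection{Point identification of the joint distribution}

The definition of $h_j$ implies that
\begin{equation}\label{sweep}
Q_{z_0}\big(h_1(t,z,z_0),\dots,h_J(t,z,z_0)\,\big|\,v\big)=S(t|z,v).
\end{equation}
Once the effects are known, varying the treatment therefore reveals the joint survival function away from the diagonal, provided that the risks react differently. We say that the effects are \emph{distinct} at $(t,z)\in\mathcal R$ if $\beta_1(t,z),\dots,\beta_J(t,z)$ are affinely independent. This requires $d\ge J-1$. For two risks it just means that $\beta_1(t,z)\ne\beta_2(t,z)$.

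The marginal distributions lie on the boundary of the orthant, which a bounded change of treatment need not reach. We recover them within the class of structures that satisfy the next condition.
\begin{itemize}
\item[\textbf{(A)}] For every $v$, $H(\cdot|v)$ is real analytic on $(0,\infty)^J$ and its first partial derivatives do not vanish.
\end{itemize}
This condition does not restrict $\psi$. It holds when $(U,V)$ has a nondegenerate Gaussian copula, and in all the frailty models of Section \ref{sec.ex}. Let $\bar u_j=\inf_{z\in\mathcal Z}\gamma_j(c,z)$, with $\bar u_j=\infty$ if $c=\infty$.

\begin{Theorem}\label{th.joint}
Let Assumptions (M), (C) and (S) hold, and let the effects be distinct at a point $(t_0,z_0)\in\mathcal R$.
\begin{itemize}
\item[(i)] For almost every $v\in\mathcal V_{z_0}$, $Q_{z_0}(\cdot|v)$ is identified on a neighborhood of $(t_0,\dots,t_0)$.
\item[(ii)] If (A) is imposed and $(0,c)\times\{z_0\}\subset\mathcal R$, then $Q_{z_0}(\cdot|v)$ is identified on $[0,c)^J$ for almost every $v\in\mathcal V_{z_0}$.
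\item[(iii)] If the conditions of (ii) hold for every $z_0\in\mathcal Z$, with $t_0$ possibly depending on $z_0$, then each $\psi_j$ is identified on $\mathcal Z\times[0,\bar u_j)$, and $H(\cdot|V)$ is almost surely identified on $\prod_j[0,\bar u_j)$. When $c=\infty$, the functions $\psi_j$ and the distribution of $(U,V)$ are entirely identified.
\end{itemize}
\end{Theorem}

The proof is in Appendix B. Part (i) already makes the conditional independence of the risks refutable within the model. For a smooth structure with $J=2$ and $d=1$, equation \eqref{flux} below shows that the density of $(T_1(z),T_2(z))$ at $(t,t)$ given $V=v$ is
$$\frac{\partial_zf_1+\partial_t(\beta_1f_1)}{\beta_2-\beta_1},$$
whereas independence requires it to be $f_1f_2/S$. Part (iii) concerns the whole population, although it does not use the common support condition $\mathcal V_z=(0,1)^d$ of \citet{IN}.

The proofs of Theorem \ref{th.main} and of parts (i) and (ii) use the first stage only to produce an observed variable $V$ given which $U$ and $Z$ are independent. They apply unchanged when this variable has finite support. This is useful in the design of \citet{BFV}, where $Z$ and $W$ are categorical and selection need not be monotone. Suppose that $T_j(z)=\psi_j(z,X,U_j)$, where the continuous covariate $X$ is independent of $U$ given $(Z,W)$. Within each arm, let $X$ play the role of the treatment and $W$ that of $V$. Under the conditions of part (ii), $\P(T_j(Z)>t|Z,W,X)$ is identified for $t<c$. What remains is an instrumental quantile regression for a single censored duration, which is the problem studied by \citet{BFV2}.

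\subsection{Partial identification with a binary treatment}

We now let $Z\in\{0,1\}$, without covariates, and replace (M)(iii) by the selection rule $Z=I(V\le\pi(W))$, where $V$ is uniform and $(U,V)$ is independent of $W$. Suppose that the instrument takes values $w_0,\dots,w_J$ with increasing propensities $\pi_0<\dots<\pi_J$. For the $k$-th group of compliers, set
$$F^z_{jk}(t)=\P\big(T(z)\le t,E(z)=j\,\big|\,\pi_{k-1}<V\le\pi_k\big).$$
As in \citet{IA} and \citet{RHFB}, this function is identified on $[0,c)$ by
$$F^z_{jk}(t)=\frac{\P(T\le t,E=j,Z=z|W=w_k)-\P(T\le t,E=j,Z=z|W=w_{k-1})}{\P(Z=z|W=w_k)-\P(Z=z|W=w_{k-1})}.$$
Let $f^z_{jk}$ be its derivative. The discrete counterpart of the solution of \eqref{sys} is
\begin{equation}\label{b}
b(t)=G(t)^{-1}D(t),\qquad G(t)=\big(f^0_{jk}(t)\big)_{k,j=1}^J,\qquad D_k(t)=\sum_{j=1}^J\big(F^0_{jk}(t)-F^1_{jk}(t)\big).
\end{equation}
We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the induced matrix norm. The next assumption is again about observed quantities, and $\epsilon>0$ measures the size of the effect.
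\begin{itemize}
\item[\textbf{(B)}] On an interval $[0,\tau]$ with $\tau<c$, the $f^z_{jk}$ are continuously differentiable and, for some $M\ge2$,
$$M^{-1}\le f^z_{jk}\le M,\qquad|(f^z_{jk})'|\le M,\qquad\|G^{-1}\|\le M,\qquad|f^1_{jk}-f^0_{jk}|\le\epsilon.$$
\end{itemize}

\begin{Theorem}\label{th.binary}
\begin{itemize}
\item[(i)] Let $t\in(0,\tau)$. There are $K,\epsilon^*>0$, depending only on $J$, $M$, $\tau$ and $t$, such that under (B) with $\epsilon\le\epsilon^*$, every structure that generates the data satisfies
$$\big|h_j(t,0,1)-t-b_j(t)\big|\le K\epsilon^2,\qquad j=1,\dots,J.$$
\item[(ii)] Let the two arms be the levels $z_0\in\mathcal Z$ and $z_0+\epsilon$ of a fixed model satisfying (O), and let $t>0$. There is $a>0$ such that, for all small $\epsilon$ and whatever the instrument, the identified set of $h_j(t,z_0,z_0+\epsilon)$ has diameter at least $a\epsilon^2$. If the treatment is exogenous, the diameter is at least $a\epsilon$.
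\end{itemize}
\end{Theorem}

Part (i) is proved in Appendix B and part (ii) in Appendix C. Under random assignment, the ambiguity about a small effect is thus of the same order as the effect itself. With $J$ sufficiently different groups of compliers, it is of smaller order.

\section{Estimation}\label{sec.est}

The system \eqref{sys} has finitely many unknowns at each $(t,z)$ and can be solved by least squares, without regularization. Let $\mathcal K$ be a compact subset of $\mathcal R$ and $f=(f_1,\dots,f_J)^\top$. By compactness, there is a continuous weight $\omega\ge0$ with compact support in $\mathcal O$ such that $\int ff^\top\omega(z,v)\,dv$ is invertible on $\mathcal K$. Given continuous estimators $\widehat f$ and $\widehat{\nabla_zS}$, let $\widehat\beta_j^\top$ be the $j$-th row of
\begin{equation}\label{ls}
\Big(\int\widehat f\,\widehat f^{\,\top}\omega\,dv\Big)^{-1}\int\widehat f\;\widehat{\nabla_zS}{}^{\top}\omega\,dv.
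\end{equation}
Let $\widehat h_j(t,z,z')$ be the value at $s=1$ of a solution of \eqref{ode} with $\widehat\beta_j$ in place of $\beta_j$. The rate of the preliminary estimators carries over.

\begin{Proposition}\label{pr.est}
Let (M), (C) and (S) hold. Suppose that the errors of $\widehat f$ and $\widehat{\nabla_zS}$ are $O_P(r_n)$, with $r_n\to0$, uniformly over $(t,z)\in\mathcal K$ and $(z,v)$ in the support of $\omega$. Then $\sup_{\mathcal K}|\widehat\beta_j-\beta_j|=O_P(r_n)$. If the path $(x(s),z_s)$ in \eqref{ode} lies in the interior of $\mathcal K$, then $\widehat h_j(t,z,z')-h_j(t,z,z')=O_P(r_n)$.
\end{Proposition}

The proof is in Appendix B.

\section{Application to frailty models}\label{sec.ex}

Let $\xi\in(0,\infty)^J$ be a vector of frailties, with $(\xi,V)$ independent of $W$ and otherwise arbitrary. Given $(\xi,V,W)$, let the risks be independent with cumulative hazards $\xi_j\Lambda_j(t,z)$. Here $\Lambda_j$ is smooth, $\partial_t\Lambda_j>0$, and $\Lambda_j(\cdot,z)$ maps $\R_+$ onto itself. We do not assume proportionality between time and treatment.

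We may write $\Lambda_j(T_j(z),z)=X_j$, where the survival function of $X$ given $V=v$ is the Laplace transform $\E[e^{-x^\top\xi}|V=v]$. This function is analytic on $(0,\infty)^J$ and has negative partial derivatives. The normalization $u_j=-\log\E[e^{-x_j\xi_j}]$ is an analytic diffeomorphism of $(0,\infty)$. Hence (M)(i), (M)(ii) and (A) hold for every frailty distribution. Moreover,
$$\beta_j=-\frac{\nabla_z\Lambda_j}{\partial_t\Lambda_j},\qquad f_j(t|z,v)=S(t|z,v)\,\partial_t\Lambda_j(t,z)\,\E[\xi_j|T(z)>t,V=v].$$
The rank condition asks that the mean frailties of the survivors be linearly independent functions of $v$. It fails if all the risks share one frailty, because selection then changes the level of risk but not its composition.

For an explicit case, take $J=2$, $d=1$ and $\xi_j=\zeta_0+\zeta_j$. Given $V=v$, let $\zeta_0,\zeta_1,\zeta_2$ be independent gamma variables with unit scale and shapes $1$, $1+v$ and $2-v$. The risks remain dependent given $V$, and the two mean frailties are
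$$\frac1{1+\Lambda_1+\Lambda_2}+\frac{1+v}{1+\Lambda_1}\qquad\text{and}\qquad\frac1{1+\Lambda_1+\Lambda_2}+\frac{2-v}{1+\Lambda_2}.$$
The ratio $f_1/f_2$ is therefore strictly increasing in $v$. If $Z=W+V$ and $W$ is uniform on an interval, however short, then $\mathcal R=(0,c)\times\mathcal Z$. If in addition $\Lambda_j(t,z)=te^{-\theta_jz}$ with $\theta_1>\theta_2$, then Theorem \ref{th.joint}(iii) applies, without the researcher knowing any of these functional forms.

This last model also satisfies (O). By the monotonicity of $f_1/f_2$, the arms $z_0$ and $z_0+\epsilon$ satisfy (B), with a fixed multiple of $\epsilon$ in place of $\epsilon$. Both parts of Theorem \ref{th.binary} apply, and the diameter of the identified set is of exact order $\epsilon^2$.

\section{Conclusion}\label{sec.conc}

This paper shows that an instrument can resolve the dependence between competing risks as well as the endogeneity of the treatment. Selection sorts subjects into groups with different compositions of risk. Under rank invariance, these groups identify the effect of the treatment on each latent duration, and the effects in turn reveal the joint distribution of the durations.

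Several questions remain. We have not derived optimal rates of estimation or a test based on the overidentifying equations in \eqref{sys}. The marginal distributions are obtained by analytic continuation, and we expect them to be much harder to estimate than the effects. It would also be useful to know how far the triangular equation can be relaxed. Finally, taking reciprocals turns a minimum into a maximum, so that the results apply to the nonseparable Roy model, in which only the largest potential wage and the chosen sector are observed.

\begin{thebibliography}{99}
\bibitem[Abbring and van den Berg(2003)]{AvdB} Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. \emph{Journal of the Royal Statistical Society, Series B} 65, 701--710.
\bibitem[Beyhum et al.(2021)]{BFV} Beyhum, J., Florens, J.-P. and Van Keilegom, I. (2021). A nonparametric instrumental approach to endogeneity in competing risks models. arXiv:2105.00946.
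\bibitem[Beyhum et al.(2022)]{BFV2} Beyhum, J., Florens, J.-P. and Van Keilegom, I. (2022). Nonparametric instrumental regression with right censored duration outcomes. \emph{Journal of Business \& Economic Statistics} 40, 1034--1045.
\bibitem[B\"ohm(2020)]{Bohm} B\"ohm, M. J. (2020). The price of polarization: estimating task prices under routine-biased technical change. \emph{Quantitative Economics} 11, 761--799.
\bibitem[Bond and Shaw(2006)]{BS} Bond, S. J. and Shaw, J. E. H. (2006). Bounds on the covariate-time transformation for competing-risks survival analysis. \emph{Lifetime Data Analysis} 12, 285--303.
\bibitem[Chernozhukov and Hansen(2005)]{CH} Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. \emph{Econometrica} 73, 245--261.
\bibitem[Chesher(2003)]{Chesher} Chesher, A. (2003). Identification in nonseparable models. \emph{Econometrica} 71, 1405--1441.
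\bibitem[Cox(1962)]{cox} Cox, D. R. (1962). \emph{Renewal Theory}. Methuen, London.
\bibitem[Crommen et al.(2022)]{CBV} Crommen, G., Beyhum, J. and Van Keilegom, I. (2022). An instrumental variable approach under dependent censoring. arXiv:2208.04184.
\bibitem[Crommen et al.(2025)]{CBV2} Crommen, G., Beyhum, J. and Van Keilegom, I. (2025). Estimation of the complier causal hazard ratio under dependent censoring. arXiv:2504.02096.
\bibitem[D'Haultf{\oe}uille and Maurel(2013)]{DM} D'Haultf{\oe}uille, X. and Maurel, A. (2013). Inference on an extended Roy model, with an application to schooling decisions in France. \emph{Journal of Econometrics} 174, 95--106.
\bibitem[Heckman and Honor\'e(1989)]{HH} Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.
\bibitem[Hiabu et al.(2023)]{HLW} Hiabu, M., Lo, S. M. S. and Wilke, R. A. (2023). Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.
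\bibitem[Honor\'e and Lleras-Muney(2006)]{HL} Honor\'e, B. E. and Lleras-Muney, A. (2006). Bounds in competing risks models and the war on cancer. \emph{Econometrica} 74, 1675--1698.
\bibitem[Imbens and Angrist(1994)]{IA} Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
\bibitem[Imbens and Newey(2009)]{IN} Imbens, G. W. and Newey, W. K. (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77, 1481--1512.
\bibitem[Kruzhkov(1970)]{Kru} Kruzhkov, S. N. (1970). First order quasilinear equations in several independent variables. \emph{Mathematics of the USSR-Sbornik} 10, 217--243.
\bibitem[Lee(2006)]{Lee} Lee, S. (2006). Identification of a competing risks model with unknown transformations of latent failure times. \emph{Biometrika} 93, 996--1002.
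\bibitem[Lee and Lewbel(2013)]{LL} Lee, S. and Lewbel, A. (2013). Nonparametric identification of accelerated failure time competing risks models. \emph{Econometric Theory} 29, 905--919.
\bibitem[Lo and Wilke(2017)]{LW} Lo, S. M. S. and Wilke, R. A. (2017). Identifiability of the sign of covariate effects in the competing risks model. \emph{Econometric Theory} 33, 1186--1217.
\bibitem[Richardson et al.(2017)]{RHFB} Richardson, A., Hudgens, M. G., Fine, J. P. and Brookhart, M. A. (2017). Nonparametric binary instrumental variable analysis of competing risks data. \emph{Biostatistics} 18, 48--61.
\bibitem[Shih et al.(2026)]{SLW} Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.
\bibitem[Tedesco(2026)]{Tedesco} Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
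\bibitem[Tsiatis(1975)]{tsiatis} Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72, 20--22.
\bibitem[Willems et al.(2024)]{WRCV} Willems, I., Rutten, S., Crommen, G. and Van Keilegom, I. (2024). A flexible control function approach for survival data subject to different types of censoring. arXiv:2403.11860.
\bibitem[Zheng and Klein(1995)]{ZK} Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.
\end{thebibliography}

\appendix

\section{Appendix A: On the comparison of two treatment levels}

Let $h_1,\dots,h_J$ be increasing bijections of $\R_+$, and let $\P_1,\dots,\P_J$ be distributions for a vector $X\in(0,\infty)^J$. One should think of $X_j$ and $h_j(X_j)$ as the latent durations under two treatment levels, and of $\P_k$ as the $k$-th group. Let $E^0$ and $E^1$ be the smallest indices that minimize $X_j$ and $h_j(X_j)$, respectively. Define
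$$F^0_{jk}(t)=\P_k(X_j\le t,E^0=j),\qquad F^1_{jk}(t)=\P_k(h_j(X_j)\le t,E^1=j),$$
and let $G$, $D$ and $b$ be as in \eqref{b}. Put $e_j(x)=h_j(x)-x$, $e=(e_j)_{j=1}^J$ and
$$A=X_{E^0},\qquad B=X_{E^1},\qquad\alpha=e_{E^0}(A),\qquad\alpha'=e_{E^1}(B).$$
By the definition of $E^0$ and $E^1$, we have $A\le B$ and $h_{E^1}(B)\le h_{E^0}(A)$. Equivalently,
\begin{equation}\label{rp}
0\le B-A\le\alpha-\alpha'.
\end{equation}
We use the following condition on a compact interval $\mathcal I\subset(0,\infty)$.
\begin{itemize}
\item[\textbf{(P$_\epsilon$)}] On $\mathcal I$, the $F^z_{jk}$ are twice continuously differentiable, the quantities $|f^z_{jk}|$, $|(f^z_{jk})'|$ and $\|G^{-1}\|$ are at most $M$, and $|F^1_{jk}-F^0_{jk}|$ and $|f^1_{jk}-f^0_{jk}|$ are at most $\epsilon$.
\end{itemize}
In this appendix, $K$ denotes constants that depend only on $J$ and $M$ and may change from line to line. Under (P$_\epsilon$), we have $|b|\le K\epsilon$ and $|b'|\le K\epsilon$ on $\mathcal I$.

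\begin{Lemma}\label{le.stab}
There are $\epsilon_0,K_0>0$, depending only on $J$ and $M$, with the following property. If $0<\epsilon\le\epsilon_0$, (P$_\epsilon$) holds and $|e|\le\epsilon$ on $\mathcal I$, then $|e(x)-b(x)|\le K_0\epsilon^2$ for every $x\in\mathcal I$ at distance at least $\sqrt\epsilon$ from the endpoints of $\mathcal I$.
\end{Lemma}

The maps $h_j$ may oscillate on the scale $\epsilon$, and $X$ may be concentrated near the diagonal, so that many subjects could switch causes. The proof shows that the rank condition limits the impact of these switches. The monotone test functions of Step 2 are inspired by the entropies of \citet{Kru}.

\medskip
\begin{Proof}
Let $\mathcal I'$ be the set of points of $\mathcal I$ at distance at least $2\epsilon$ from its endpoints.

\emph{Step 1: the error is controlled by a probability.} Define
$$\rho_{jk}(x)=F^1_{jk}(h_j(x))-F^0_{jk}(x)=\P_k(B\le x,E^1=j)-\P_k(A\le x,E^0=j).$$
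Let $\sigma_k(x)=\P_k(A\le x<B)$ and $\sigma=\sum_k\sigma_k$. Since $A\le B$, we have $\sigma_k=-\sum_j\rho_{jk}$. A Taylor expansion gives $|\sigma_k-D_k+(Ge)_k|\le K\epsilon^2$ on $\mathcal I'$, and hence
\begin{equation}\label{err}
|e(x)-b(x)|\le K\{\sigma(x)+\epsilon^2\},\qquad x\in\mathcal I'.
\end{equation}
It remains to show that $\sigma\le K\epsilon^2$. We will use that, for $x\in\mathcal I'$,
\begin{equation}\label{loc}
A\le x<B\quad\Longrightarrow\quad x-2\epsilon<A\ \text{ and }\ B\le x+2\epsilon.
\end{equation}
This follows from the monotonicity of the $h_j$ and the inequalities
$$h_{E^0}(x-2\epsilon)\le h_{E^1}(x)<h_{E^1}(B)\le h_{E^0}(A)\le h_{E^0}(x)\le h_{E^1}(x+2\epsilon).$$

\emph{Step 2: a family of inequalities.} Let $s<t$ in $\mathcal I'$, and let $\phi:\R\to[0,m]$ be continuous and nondecreasing. By \eqref{rp}, $\phi(\alpha)-\phi(\alpha')\ge0$. We claim that
\begin{equation}\label{ent}
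\sum_k\E_k\big[\{\phi(\alpha)-\phi(\alpha')\}I(s<A\le B\le t)\big]\le Km\{\sigma(s)+\sigma(t)+\epsilon(t-s)+\epsilon^2\}.
\end{equation}
The second expression of $\rho_{jk}$ gives
$$\sum_j\int_s^t\phi(e_j)\,d\rho_{jk}=\E_k[\phi(\alpha')I(s<B\le t)]-\E_k[\phi(\alpha)I(s<A\le t)].$$
Therefore the $k$-th term on the left of \eqref{ent} is at most $m\sigma_k(s)-\sum_j\int_s^t\phi(e_j)\,d\rho_{jk}$. The function $e_j$ is continuous and of bounded variation, so the first expression of $\rho_{jk}$ gives
$$d\rho_{jk}=f^1_{jk}(x+e_j(x))\,de_j+\{f^1_{jk}(x+e_j(x))-f^0_{jk}(x)\}\,dx.$$
The term in braces is bounded by $K\epsilon$. For the other term, let
$$\Gamma(x,y)=\int_{e_j(s)}^y\phi(r)f^1_{jk}(x+r)\,dr.$$
This function is continuously differentiable on $[s,t]\times[-\epsilon,\epsilon]$, and $|\partial_x\Gamma|\le2Mm\epsilon$ there. By the chain rule,
\begin{align*}
\Big|\int_s^t\phi(e_j(x))f^1_{jk}(x+e_j(x))\,de_j(x)\Big|&=\Big|\Gamma(t,e_j(t))-\int_s^t\partial_x\Gamma(x,e_j(x))\,dx\Big|\\
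&\le Mm|e_j(t)-e_j(s)|+2Mm\epsilon(t-s).
\end{align*}
Finally, \eqref{err} and $|b'|\le K\epsilon$ show that $|e_j(t)-e_j(s)|\le K\{\sigma(s)+\sigma(t)+\epsilon(t-s)+\epsilon^2\}$. This proves \eqref{ent}.

\emph{Step 3: two points where $\sigma$ is small.} Let $N\ge2$ be a number to be chosen later. Until then, the constants do not depend on $N$. Take $x$ such that $\mathcal N_x=[x-3N\epsilon,x+3N\epsilon]\subset\mathcal I'$, and put
$$\eta=N\epsilon^2+\sup_{\mathcal N_x}\sigma.$$
Apply \eqref{ent} to the endpoints of $\mathcal N_x$, with $\phi(y)=\min\{\max(y+\epsilon,0),2\epsilon\}$. When $A,B\in\mathcal N_x$, we have $\phi(\alpha)-\phi(\alpha')=\alpha-\alpha'\ge B-A$. By Fubini's theorem and \eqref{loc},
$$\int_{x-2N\epsilon}^{x+2N\epsilon}\sigma(y)\,dy\le\sum_k\E_k\big[(B-A)I(x-3N\epsilon<A\le B\le x+3N\epsilon)\big]\le K\epsilon\eta.$$
Hence there are $s\in[x-2N\epsilon,x-N\epsilon]$ and $t\in[x+N\epsilon,x+2N\epsilon]$ such that $\sigma(s)+\sigma(t)\le K\eta/N$.

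\emph{Step 4: contraction.} By \eqref{err} and $|b'|\le K\epsilon$, there is a constant $K_1$ such that $|e_j(y)-b_j(x)|\le K_1\eta$ for all $y\in\mathcal N_x$ and all $j$. Now let $\phi(y)$ be the Lebesgue measure of
$$(-\infty,y]\cap\bigcup_{j=1}^J\big[b_j(x)-(K_1+1)\eta,\ b_j(x)+K_1\eta\big].$$
This function is bounded by $K\eta$. On the event $\{A\le x<B\}$, \eqref{loc} gives $s<A\le B\le t$, and the interval $[\alpha-\eta,\alpha]$ lies in the above union. On this event, therefore,
$$\phi(\alpha)-\phi(\alpha')\ge\min(\eta,\alpha-\alpha')\ge\min(\eta,B-A).$$
Let $\lambda=\eta/\sqrt N$, and split the event according to whether $A>x-\lambda$. The first part has $\P_k$-probability at most $JM\lambda$, because $A\in\mathcal I$ by \eqref{loc} and the density of $A$ on $\mathcal I$ is at most $JM$. On the second part, $\phi(\alpha)-\phi(\alpha')\ge\lambda$. Applying \eqref{ent} at the points $s,t$ of Step 3, we get
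$$\sigma(x)\le J^2M\lambda+\frac{K\eta}{\lambda}\Big(\frac\eta N+N\epsilon^2\Big)\le K_2\Big(\frac\eta{\sqrt N}+N^{3/2}\epsilon^2\Big)$$
for a constant $K_2$. We now fix $N=\max(2,4K_2^2)$ and obtain
$$\sigma(x)\le\frac12\sup_{\mathcal N_x}\sigma+K\epsilon^2.$$
If $x$ is at distance at least $\sqrt\epsilon$ from the endpoints of $\mathcal I$, this inequality can be iterated $n=\lfloor(\sqrt\epsilon-2\epsilon)/(3N\epsilon)\rfloor$ times. Since $\sigma\le J$, it gives $\sigma(x)\le2^{-n}J+2K\epsilon^2$. When $\epsilon_0$ is small, $2^{-n}J\le\epsilon^2$, and \eqref{err} concludes the proof.
\end{Proof}

The next lemma removes the requirement that $e$ be of order $\epsilon$.

\begin{Lemma}\label{le.boot}
Let $\mathcal I=[t_0-r,t_0+r]$. There is $\omega_0>0$, depending only on $J$, $M$ and $r$, such that if (P$_\epsilon$) holds with $0<\epsilon\le\omega_0$ and $|e|\le\omega_0$ on $\mathcal I$, then $|e(t_0)-b(t_0)|\le K\epsilon^2$.
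\end{Lemma}

\begin{Proof}
Let $K_3\ge1$ be a constant such that $|b|\le K_3\epsilon$. Take $\omega_0=\min\{\epsilon_0,1/(4K_0),r^2/16\}$ and $\omega_n=2^{-n}\omega_0$, so that $\sum_n\sqrt{\omega_n}<r$. Let $\mathcal I_0=\mathcal I$, and obtain $\mathcal I_{n+1}$ by removing a length $\sqrt{\omega_n}$ at each end of $\mathcal I_n$. Suppose that $|e|\le\omega_n$ on $\mathcal I_n$ and $\omega_n\ge4K_3\epsilon$. Since (P$_{\omega_n}$) holds, Lemma \ref{le.stab} gives $|e|\le K_3\epsilon+K_0\omega_n^2\le\omega_{n+1}$ on $\mathcal I_{n+1}$. Stop at the first $n$ with $\omega_n<4K_3\epsilon$. Then $\omega_n\ge\epsilon$, and one more application of Lemma \ref{le.stab} yields $|e(t_0)-b(t_0)|\le16K_0K_3^2\epsilon^2$.
\end{Proof}

\section{Appendix B: Proof of identification and estimation results}

\subsection{Proof of Theorem \ref{th.main}}

Because $U$ is independent of $Z$ given $V$, for almost every $(z,v)\in\mathcal O$ we have
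\begin{equation}\label{link}
F_j(t|z,v)=\mu_v(T(z)\le t,E(z)=j)\qquad\text{for all }t\in(0,c)\text{ and all }j.
\end{equation}
Call $v$ \emph{regular} if \eqref{link} holds for almost every $z$ such that $(z,v)\in\mathcal O$. By Fubini's theorem, almost every $v$ is regular.

Fix $(t_0,z_0)\in\mathcal R$. By continuity, we can choose regular $v_1,\dots,v_J\in\mathcal V_{z_0}$ for which the matrix \eqref{G} is invertible at $(t_0,z_0)$. Take a compact interval $\mathcal I\subset(0,c)$ centered at $t_0$ and a closed ball $\mathcal B$ centered at $z_0$ such that $\mathcal B\times\{v_1,\dots,v_J\}\subset\mathcal O$ and $G$ is invertible on $\mathcal I\times\mathcal B$. For $z,z'\in\mathcal B$, use the setting of Appendix A with
$$X_j=T_j(z),\qquad h_j=h_j(\cdot,z,z'),\qquad\P_k=\mu_{v_k}.$$
By (S) and \eqref{link}, for almost all $(z,z')$ the condition (P$_\epsilon$) holds with a fixed $M$ and with $\epsilon$ a fixed multiple of $|z'-z|$. The function $h_j$ is jointly continuous and $h_j(t,z_0,z_0)=t$. After shrinking $\mathcal B$, we therefore have $\epsilon\le\omega_0$ and $|e|\le\omega_0$ on $\mathcal I$. Lemma \ref{le.boot} gives, for a constant $K$,
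$$\Big|\big(h_j(t_0,z,z')-t_0\big)_{j=1}^J-G(t_0,z)^{-1}\big(S(t_0|z',v_k)-S(t_0|z,v_k)\big)_{k=1}^J\Big|\le K|z'-z|^2.$$
By continuity, this holds for all $z,z'\in\mathcal B$. Taking $z=z_0$ shows that the $\beta_j(t_0,z_0)$ exist and satisfy \eqref{sys} at $v_1,\dots,v_J$.

Let $v\in\mathcal V_{z_0}$ be any regular point. Repeat the argument with $\P_1=(1-a)\mu_{v_1}+a\mu_v$, where $a>0$ is so small that the matrix remains invertible. Equation \eqref{sys} holds for this mixture, hence at $v$, and by continuity on all of $\mathcal V_{z_0}$. The solution is unique because $G$ is invertible. It is continuously differentiable near $(t_0,z_0)$ because $G$ and $\nabla_zS$ are. This proves (i).

For (ii), let $y(s)=h_j(t,z,z_s)$. This function is continuous and $y(s')=h_j(y(s),z_s,z_{s'})$. By (i), it satisfies the differential equation in \eqref{ode} whenever $(y(s),z_s)\in\mathcal R$. The set $\{s\in[0,1]:y(s)=x(s)\}$ contains $0$ and is closed. It is open because $\mathcal R$ is open and $\beta_j$ is locally Lipschitz. Hence $y(1)=x(1)$. \hfill$\Box$

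\subsection{Proof of Theorem \ref{th.joint}}

Consider two structures that generate the data, and mark the second one with a tilde. In this proof, regular means regular for both.

\emph{Part (i).} Let $v$ be regular. By \eqref{link}, $H(\gamma(t,z)|v)=S(t|z,v)$ for all $t\in(0,c)$ and almost every $z$ with $(z,v)\in\mathcal O$. This extends to every such $z$. Indeed, take $z_n\to z$ for which it holds and a small $a>0$. For large $n$, we have $\gamma(t-a,z_n)\le\gamma(t,z)\le\gamma(t+a,z_n)$ componentwise, and the claim follows from the monotonicity of $H$ and the continuity of $S$. Thus \eqref{sweep} holds whenever $v$ is regular and $(z,v)\in\mathcal O$.

By Theorem \ref{th.main}, the map $\Xi(t,z)=(h_j(t,z,z_0))_{j=1}^J$ is identified near $(t_0,z_0)$. It is continuously differentiable, by the differentiability of the solution of \eqref{ode} with respect to initial values and parameters. The $j$-th row of its Jacobian at $(t_0,z_0)$ is $(1,-\beta_j(t_0,z_0)^\top)$. Because the effects are distinct, this Jacobian has rank $J$. Hence $\Xi$ maps every neighborhood of $(t_0,z_0)$ onto a neighborhood of $(t_0,\dots,t_0)$, and \eqref{sweep} proves (i) for every regular $v\in\mathcal V_{z_0}$.

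\emph{Part (ii).} Both structures now satisfy (A). Define the increasing bijections $\nu_j=\tilde\gamma_j(\psi_j(z_0,\cdot),z_0)$ of $\R_+$, and let $\nu(u)=(\nu_j(u_j))_{j=1}^J$ and $p(t)=\gamma(t,z_0)$. We have to prove that, for every regular $v\in\mathcal V_{z_0}$,
\begin{equation}\label{an}
\tilde H(\nu(u)|v)=H(u|v)
\end{equation}
on $\prod_j[0,\gamma_j(c,z_0))$. We know that \eqref{an} holds at $p(t)$ for every $t\in(0,c)$ and, by (i), near $p(t_0)$. The main task is to show that $\nu$ is analytic.

Under (A), $\tilde\mu_v$ has a density. Ties have probability zero and the right side of \eqref{link} is continuous in $z$, so that \eqref{link} holds at $z_0$. For $0<s<t<c$, this gives
$$F_j(t|z_0,v)-F_j(s|z_0,v)=-\int_s^t\partial_j\tilde H(\tilde\gamma(r,z_0)|v)\,\tilde\gamma_j(dr,z_0).$$
The integrand is continuous and does not vanish. Hence $\tilde\gamma_j(\cdot,z_0)$ is differentiable and \eqref{tsi} holds for the second structure at $z_0$.

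Fix $t\in(0,c)$ and choose regular $v_1,\dots,v_J$ with $G(t,z_0)$ invertible. Let $\mathbf H=(H(\cdot|v_k))_{k=1}^J$ and define $\tilde{\mathbf H}$ similarly. By \eqref{tsi}, $G(t,z_0)$ is the product of the Jacobian of $\tilde{\mathbf H}$ at $\nu(p(t))$ and a diagonal matrix. This Jacobian is therefore invertible, and $\tilde{\mathbf H}$ has an analytic local inverse at $\nu(p(t))$. On a small open box $N_t$ around $p(t)$, the map $\Phi_t=\tilde{\mathbf H}^{-1}\circ\mathbf H$ is well defined and analytic. Since $\nu$ is continuous, we can take $N_t$ so small that
\begin{equation}\label{inv}
u\in N_t\ \text{ and }\ \tilde{\mathbf H}(\nu(u))=\mathbf H(u)\quad\Longrightarrow\quad\nu(u)=\Phi_t(u).
\end{equation}

Let $\mathcal T$ be the set of $t\in(0,c)$ such that, on some open box around $p(t)$, the map $\nu$ is analytic and \eqref{an} holds for all regular $v\in\mathcal V_{z_0}$. This set is open. It contains $t_0$: by (i) and \eqref{inv}, $\nu$ is analytic on a box around $p(t_0)$, and each identity \eqref{an} extends to that box by analytic continuation.

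To see that $\mathcal T$ is closed in $(0,c)$, let $t_n\in\mathcal T$ converge to $t\in(0,c)$. For large $n$, we have $p(t_n)\in N_t$, so that $\nu=\Phi_t$ on an open subset of $N_t$ by \eqref{inv}. The off-diagonal entries of the Jacobian of $\Phi_t$ vanish on this subset and hence, by analyticity, on $N_t$. The $j$-th component of $\Phi_t$ thus depends only on $u_j$. By \eqref{inv} again, $\nu(p(s))=\Phi_t(p(s))$ for $s$ near $t$. Each component of $p$ is continuous and strictly increasing, so $\nu=\Phi_t$ on a box around $p(t)$. This box contains $p(t_n)$ for large $n$, and the identities \eqref{an} extend to it. Therefore $t\in\mathcal T$.

It follows that $\mathcal T=(0,c)$, and that $\nu_j$ is analytic on $(0,\gamma_j(c,z_0))$. Both sides of \eqref{an} are then analytic on the product of these intervals. They agree near $p(t_0)$, hence on the whole product, and by right continuity also when some coordinates are zero.

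\emph{Part (iii).} Now $\mathcal R=(0,c)\times\mathcal Z$. If $0<u_j<\bar u_j$, then $\psi_j(z,u_j)\in(0,c)$ for all $z$. Theorem \ref{th.main}(ii) gives $\tilde h_j(\psi_j(z_0,u_j),z_0,z)=\psi_j(z,u_j)$ for all $z_0,z$, which means that $\nu_j(u_j)$ does not depend on $z_0$. Therefore \eqref{an} holds on $\prod_j[0,\bar u_j)$, with the same $\nu$, for every regular $v$ that belongs to some $\mathcal V_{z_0}$. The same is true at the points with $u_j<\bar u_j$ and all other coordinates zero. These values of $v$ have probability one. Integrating over $v$ at the latter points, we get $e^{-\nu_j(u_j)}=e^{-u_j}$. Thus $\nu_j$ is the identity on $[0,\bar u_j)$, which gives $\tilde\psi_j=\psi_j$ and $\tilde H=H$ on the stated sets. \hfill$\Box$

\subsection{Proof of Theorem \ref{th.binary}(i)}

Take any structure that generates the data. We use Appendix A with $X_j=T_j(0)$, $h_j=h_j(\cdot,0,1)$, and $\P_k$ the distribution in the $k$-th group of compliers. We first show that $e$ is of order $\epsilon$. This step uses a single group and is close in spirit to the bounds of \citet{BS}.

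Let $\varphi(x)=x-\epsilon\{\exp(M^2x)-1\}$ on $[0,\tau]$ and $\varphi(x)=\varphi(\tau)$ for $x>\tau$. For small $\epsilon$, this function is nondecreasing and takes its values in $[0,\tau]$. By (B), for $x\in(0,\tau)$,
\begin{equation}\label{bar}
f^1_{j1}(\varphi(x))\varphi'(x)\le f^0_{j1}(x)+\epsilon+M\epsilon\{\exp(M^2x)-1\}-M\epsilon\exp(M^2x)<f^0_{j1}(x).
\end{equation}
The set $O_j=\{x>0:h_j(x)<\varphi(x)\}$ is open and bounded, and $h_j=\varphi$ at the endpoints of each of its components. If $A\in O_{E^0}$, then $h_{E^1}(B)\le h_{E^0}(A)<\varphi(A)\le\varphi(B)$, so that $B\in O_{E^1}$. Computing the probability of the last event component by component, we obtain
$$\sum_j\int_{O_j\cap(0,\tau)}f^0_{j1}\le\P_1(A\in O_{E^0})\le\P_1(B\in O_{E^1})=\sum_j\int_{O_j\cap(0,\tau)}f^1_{j1}(\varphi)\varphi'.$$
In view of \eqref{bar}, all the sets $O_j\cap(0,\tau)$ are empty. Thus $h_j\ge\varphi$ on $[0,\tau]$. Exchanging the two arms gives $h_j^{-1}\ge\varphi$ on $[0,\tau]$.

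With $\epsilon'=\epsilon\exp(M^2\tau)$, it follows that $|e|\le\epsilon'$ on $[0,\tau-\epsilon']$. Since $\epsilon'\ge\max(1,\tau)\epsilon$, the condition (P$_{\epsilon'}$) holds on $\mathcal I=[t/2,(t+\tau)/2]$. For small $\epsilon$, Lemma \ref{le.stab} gives $|e(t)-b(t)|\le K_0(\epsilon')^2$. \hfill$\Box$

\subsection{Proof of Proposition \ref{pr.est}}

By Theorem \ref{th.main}, formula \eqref{ls} returns the $\beta_j$ when it is applied to the true functions. These functions are bounded on the relevant compact set, so both integrals are estimated at rate $r_n$ uniformly on $\mathcal K$. Matrix inversion is Lipschitz near a compact set of invertible matrices, which proves the first claim. The function $\beta_j$ is Lipschitz in a tube around the true path that is contained in $\mathcal K$. By Gronwall's inequality, the distance between the estimated and true paths is at most a constant times $\sup_{\mathcal K}|\widehat\beta_j-\beta_j|$ as long as the former stays in the tube. With probability tending to one it therefore never leaves the tube, and the second claim follows. \hfill$\Box$

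\section{Appendix C: Proof of non-identification results}

\subsection{Construction of equivalent structures}

Under (O), we use \eqref{tsi} to define $f_j$ on $(0,\infty)\times\bar{\mathcal Z}\times[0,1]$. It is the density of $(T(z),E(z))$ at $(t,j)$ given $V=v$. It is positive and continuously differentiable in $(t,z)$.

\begin{Lemma}\label{le.pert}
Let (O) hold and let $\mathcal I\subset(0,\infty)$ be a compact interval. There is $a_0>0$ with the following property. Let $\kappa:(0,\infty)\times\bar{\mathcal Z}\to\R^J$ be continuously differentiable and vanish for $t\notin\mathcal I$, and let $\kappa$ and its first derivatives be bounded by $a_0$. Then there is a structure with the same $(V,W,Z)$ whose marginal effects are $\beta_j+\kappa_j$, and in which the distribution of $(T(z),E(z))$ given $V=v$ is unchanged for every $(z,v)$ such that
\begin{equation}\label{null}
\sum_{j=1}^Jf_j(t|z,v)\kappa_j(t,z)=0\qquad\text{for all }t.
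\end{equation}
If the original structure is exogenous, so is the new one.
\end{Lemma}

\begin{Proof}
The idea is to regard $(T(z),E(z))$ as a Markov process indexed by $z$.

\emph{Step 1: the flow between causes.} Differentiating \eqref{tsi} and using $\partial_z\gamma_i=-\beta_i\,\partial_t\gamma_i$, we find
\begin{equation}\label{flux}
\partial_zf_j+\partial_t(\beta_jf_j)=\sum_{i\ne j}(\beta_i-\beta_j)\,q_{ij},\qquad q_{ij}=\partial_i\partial_jH(\gamma|v)\,\partial_t\gamma_i\,\partial_t\gamma_j>0.
\end{equation}
Since $q_{ij}=q_{ji}$, the functions
$$r_j=-\sum_{i\le j}\{\partial_zf_i+\partial_t(\beta_if_i)\}=\sum_{i\le j<l}(\beta_i-\beta_l)\,q_{il}$$
satisfy $r_0=r_J=0$ and $r_j>0$ for $0<j<J$.

Put $\tilde\beta_j=\beta_j+\kappa_j$ and $\Delta=-\sum_jf_j\kappa_j/(\tilde\beta_1-\tilde\beta_2)$. Let $\tilde f_1=f_1+\Delta$, $\tilde f_2=f_2-\Delta$ and $\tilde f_j=f_j$ for $j>2$. Then
$$\sum_j\tilde f_j=\sum_jf_j,\qquad\sum_j\tilde\beta_j\tilde f_j=\sum_j\beta_jf_j,$$
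and $\tilde f_j(\cdot|z,v)=f_j(\cdot|z,v)$ under \eqref{null}. Define $\tilde r_j=-\sum_{i\le j}\{\partial_z\tilde f_i+\partial_t(\tilde\beta_i\tilde f_i)\}$. We have $\tilde r_0=\tilde r_J=0$ and
\begin{equation}\label{fp}
\partial_z\tilde f_j+\partial_t(\tilde\beta_j\tilde f_j)=\tilde r_{j-1}-\tilde r_j.
\end{equation}
Nothing has been changed outside the compact set $\mathcal I\times\bar{\mathcal Z}\times[0,1]$. For small $a_0$, we therefore still have $\tilde\beta_1>\dots>\tilde\beta_J$, $\tilde f_j>0$, and $\tilde r_j>0$ for $0<j<J$.

\emph{Step 2: a process with densities $\tilde f_j$.} Let $\phi_j(z,x)$ solve $\partial_z\phi_j=\tilde\beta_j(\phi_j,z)$ with $\phi_j(\underline z,x)=x$. The curves $z\mapsto\psi_j(z,u)$ with $u$ small or large never meet $\mathcal I$. They solve this equation and enclose the other solutions. Hence $\phi_j(z,\cdot)$ is an increasing diffeomorphism of $(0,\infty)$ for every $z\in\bar{\mathcal Z}$, and $\phi_j$ extends continuously by $\phi_j(z,0)=0$.

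Given $V=v$, and using randomness independent of $(V,W)$, draw $(\tilde T(\underline z),\tilde E(\underline z))$ from the density $\tilde f_j(t|\underline z,v)$. As $z$ increases and while $\tilde E=j$, let $\tilde T$ follow $d\tilde T/dz=\tilde\beta_j(\tilde T,z)$, and let $\tilde E$ jump to $j+1$ at rate $(\tilde r_j/\tilde f_j)(\tilde T,z,v)$. The jumps leave $\tilde T$ unchanged, and there are at most $J-1$ of them.

We show by induction on $j$ that $(\tilde T(z),\tilde E(z))$ has density $\tilde f_j(t|z,v)$ at $(t,j)$. If this is true for $j-1$, then the point $(t,z)$ at which the process jumps into state $j$ has density $\tilde r_{j-1}$. This also holds for $j=1$, as $\tilde r_0=0$. In state $j$, the label $x$ defined by $\tilde T=\phi_j(z,x)$ is constant. Its density $n(z,x)$ is therefore given by the variation of constants formula for the linear equation
$$\partial_zn=\tilde r_{j-1}\,\partial_x\phi_j-(\tilde r_j/\tilde f_j)\,n,\qquad n(\underline z,x)=\tilde f_j(x|\underline z,v),$$
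where the coefficients are evaluated at $t=\phi_j(z,x)$. By \eqref{fp}, the function $\tilde f_j(\phi_j(z,x)|z,v)\,\partial_x\phi_j(z,x)$ solves this equation. It thus equals $n$, which completes the induction.

\emph{Step 3: the latent durations.} Define $\ell_j(z)$ by $\tilde T(z)=\phi_j(z,\ell_j(z))$. Between jumps, the derivative of $\ell_j$ has the sign of $\tilde\beta_{\tilde E(z)}-\tilde\beta_j$. So $\ell_j$ is strictly increasing while $\tilde E<j$, constant while $\tilde E=j$, and strictly decreasing while $\tilde E>j$. Let $X_j=\max_z\ell_j(z)$ if state $j$ is visited. Otherwise, let $X_j$ be this maximum plus an independent unit exponential variable. Then $\phi_j(z,X_j)\ge\tilde T(z)$ for all $z$. Unless a jump occurs at $z$, which has probability zero, equality holds exactly for $j=\tilde E(z)$. The latent durations $\phi_j(z,X_j)$ therefore generate $(\tilde T(z),\tilde E(z))$.

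It remains to normalize $X_j$. Its support is $\R_+$, because $X_j=\tilde T(\underline z)$ when $\tilde E(\underline z)=j$ and $\tilde f_j>0$. It has no atoms. Indeed, a visit to state $j$ almost surely covers a rational $z$, at which $X_j=\ell_j(z)$, and $\ell_j(z)$ has a density; when there is no visit, an exponential variable has been added. Hence $R_j(x)=-\log\P(X_j>x)$ is an increasing bijection of $\R_+$. The residuals $\tilde U_j=R_j(X_j)$ and the functions $\tilde\psi_j(z,u)=\phi_j(z,R_j^{-1}(u))$ satisfy (M). We draw $C$ independently from its original distribution given $(Z,W)$. Finally, if $H$ does not depend on $v$, then neither does the construction.
\end{Proof}

\subsection{Proof of Theorem \ref{th.converse}}

Let $\mathcal D\subset(0,c)\times\mathcal Z$ be a nonempty open set that does not meet $\mathcal R$. Choose a point of $\mathcal D$ at which the dimension $m<J$ of the span of $\{f(t|z,v):v\in\mathcal V_z\}$ is maximal over $\mathcal D$, and choose $v_1,\dots,v_m$ that give a basis. Near this point, the $v_k$ remain in $\mathcal V_z$ and the vectors $f(t|z,v_k)$ remain independent. By maximality they still form a basis. Projecting a suitable fixed vector onto their orthogonal complement gives a continuously differentiable map that does not vanish at the chosen point. Multiply it by a small smooth function supported near that point, and call the product $\kappa$. Then $\kappa\ne0$ and \eqref{null} holds for all $(z,v)\in\mathcal O$. Lemma \ref{le.pert} provides a structure that generates the same data and has marginal effects $\beta_j+\kappa_j$.

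If the treatment is exogenous, then $f$ does not depend on $v$. Given $j$ and $(t,z)$, take $i\ne j$ and a small, smooth, compactly supported function $\chi$ that is positive at $(t,z)$. Set $\kappa_j=\chi/f_j$ and $\kappa_i=-\chi/f_i$, and let the other components be zero. Then \eqref{null} holds everywhere, and Lemma \ref{le.pert} gives an exogenous structure that generates the same data and has a different value of $\beta_j(t,z)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th.binary}(ii)}

Let $\chi_1$ be smooth, compactly supported in $(0,\infty)$ and equal to one near $t$. Let $\chi_2\ge0$ be smooth and compactly supported in $(0,1)$, with integral one. Set
$$\kappa_j(s,z)=a_1\epsilon\,\chi_1(s)\,\chi_2\Big(\frac{z-z_0}\epsilon\Big),$$
and let the other components be zero. For a small $a_1>0$ that does not depend on $\epsilon\le1$, Lemma \ref{le.pert} applies. Since $\kappa$ vanishes at $z_0$ and at $z_0+\epsilon$, condition \eqref{null} holds in both arms for every $v$. The new structure thus generates the same data, whatever the instrument.

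Let $y(z)=\tilde h_j(t,z_0,z)-h_j(t,z_0,z)$. For small $\epsilon$ and $z\in[z_0,z_0+\epsilon]$, both curves stay in the region where $\chi_1=1$. Hence
$$y'(z)=L(z)y(z)+a_1\epsilon\,\chi_2\Big(\frac{z-z_0}\epsilon\Big),\qquad y(z_0)=0,$$
where $L$ is bounded by a local Lipschitz constant of $\beta_j$. It follows that $y(z_0+\epsilon)=a_1\epsilon^2\{1+O(\epsilon)\}$, which is the first claim.

In the exogenous case, take instead the fixed perturbation $\kappa$ from the second part of the proof of Theorem \ref{th.converse}, at the point $(t,z_0)$. Then $y(z_0+\epsilon)=\epsilon\,\kappa_j(t,z_0)+o(\epsilon)$ with $\kappa_j(t,z_0)>0$. \hfill$\Box$

\end{document}
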